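# A Strongly Polynomial Method for Absolute Value Equations with $\|A^{-1}\|_p<1$, for Fixed Rational $p>1$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The absolute value equation (AVE) $Ax-|x|=b$ has exactly one solution whenever $\|A^{-1}\|_p<1$. For each fixed rational $p$ with $1<p<\infty$ and $p\neq2$, we show that under this condition a path-following Newton method finds the exact solution in strongly polynomial time. Its operation count is bounded by a polynomial in the dimension $n$ alone, however close the norm is to 1. The proof rests on a rigidity property of such matrices: the exponentially many pivots of the equation take only $O(n^3\log n)$ orders of magnitude. For $p=2$, both the number of orders of magnitude and the number of iterations of the method can be exponential in $n$.

**Key words.** absolute value equations, linear complementarity problems, strongly polynomial algorithms, $p$-norm contractions

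**AMS Classifications.** 90C33, 90C51, 15A60, 68Q25

## 1. Introduction

Our subject is the cost of solving
$$Ax-|x|=b \tag{1}$$
exactly, for $A\in R^{n\times n}$ and $b\in R^n$. Mangasarian and Meyer [10] related this equation to the linear complementarity problem (LCP) and proved unique solvability when $\|A^{-1}\|_2<1$. Their fixed point argument works equally well under the condition
$$\|A^{-1}\|_p<1, \tag{2}$$
but the iteration can become arbitrarily slow as the norm approaches 1. We shall prove the following.

**Main Result.** *Fix a rational $p$ with $1<p<\infty$ and $p\ne2$. There is a deterministic algorithm that solves (1) exactly, for all real $A$ satisfying (2) and all $b$, with a number of arithmetic operations and comparisons bounded by a polynomial in $n$. For rational data, all numbers computed have size polynomial in the input size.*

Polynomial time solvability under (2) is known. For $p=2$ see the survey [8]. For general $p$ it follows from the fixed point algorithms of Daskalakis, Farina and Zhang [4] (even $p$) and of Fan and Kim [7]. It also follows from Lemma 1 below and the rescaling method of E.-Nagy and Végh [5]. All of these operation bounds grow with the bit length of the data. To our knowledge no strongly polynomial method under (2) has been published.

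A strongly polynomial algorithm for linear programming has recently been announced [12], and we make no use of it. Our method follows a central path and crosses its straight parts in single steps, an idea due to Vavasis and Ye [14] and developed further in [2]. For linear programs this idea meets an obstruction, because the path can have exponentially many straight parts [1]. We show that the obstruction is present for $p=2$ and absent for our other exponents.

The reason is a property of the matrix alone, proved in Section 2. Its qualitative forerunners are the scarcity, for $p\neq2$, of contractive projections [3] and of skew operators [11] on $L_p$. Section 3 deduces that a path adapted to the $p$-norm has few straight parts, Section 4 gives the algorithm, and Section 5 treats $p=2$.

Our notation is as follows. A prime denotes transposition, $\mathbf 1$ is a vector of ones, and $\|\cdot\|$ without a subscript is the maximum norm. Products and functions of vectors are taken componentwise. We assume $n\ge2$. The letter $C$ denotes a positive constant that may change from line to line. Such constants, and those implied by $O(\cdot)$, are absolute in Section 2 and depend only on $p$ afterwards.

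We put $B=A^{-1}$ and $c=Bb$, so that (1) reads $x-B|x|=c$. A *signature* is a matrix $D=\mathrm{diag}(\pm1)$, and $D^S$ is obtained from it by reversing the signs indexed by $S$. Under (2), $\det(I-BD)>0$ for every diagonal $D$ with entries in $[-1,1]$. The *pivots* of $A$ are the positive numbers
$$\frac{\det(A-D)}{\det(A-D^{\{j\}})}=\frac{\det(I-BD)}{\det(I-BD^{\{j\}})},$$
taken over all signatures $D$ and indices $j$. We write $N(A)$ for the number of distinct integers $\lfloor\log\pi\rfloor$ as $\pi$ ranges over the pivots.

## 2. Pivots of $p$-Norm Contractions

We begin with a change of density in the manner of Johnson and Jones [9], proved by a standard Gaussian argument.

**Lemma 1.** *If $1<p<\infty$ and $\|B\|_p<1$, then $W-B'WB$ is positive definite for some positive diagonal $W$.*

*Proof.* Any nonnegative diagonal $W$ with this property is positive. If there is none, separation from the positive definite cone gives a positive semidefinite $X\ne0$ with $(BXB')_{jj}\ge X_{jj}$ for all $j$. A centered Gaussian vector $g$ with covariance $X$ then has $\mathbb E\|Bg\|_p^p\ge \mathbb E\|g\|_p^p>0$, a contradiction. ◇

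**Proposition 1. Few Orders of Magnitude** *Let $1<p<\infty$ and $\gamma=|1/2-1/p|>0$. If (2) holds, then $N(A)\le Cn^3\log(n/\gamma)$.*

The proof takes up the rest of this section. The plan is to estimate every pivot by evaluating one fixed quadratic form at a vector with entries $0,\pm1$.

Transposition preserves the pivots and replaces $p$ by its conjugate exponent, so we may assume $p>2$. Put $d_j=W_{jj}^{1/(p-2)}$ and $\mu_j=d_j^p$, and replace $B$ by $\mathrm{diag}(d)^{-1}B\,\mathrm{diag}(d)$. The pivots are unchanged, and $B$ is now a strict contraction of both $L_2(\mu)$ and $L_p(\mu)$. This remains true for complex $x$, as one sees by averaging over the real vectors $\mathrm{Re}(e^{\mathrm i\omega}x)$.

Fix a signature $D$. Put $G=I-DB$ and $\langle x,y\rangle=\sum_j\mu_jx_jy_j$, without conjugation. Hölder's inequality gives
$$\mathrm{Re}\,\langle |x|^{q-2}\bar x,Gx\rangle\ge0\qquad\text{for all complex }x\text{ and }q\in\{2,p\}. \tag{3}$$
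The form $Q(x)=\mathrm{Re}\langle\bar x,Gx\rangle$ is the square of a norm. Define $r\in(2,p)$ by $2/r=1/2+1/p$, and note that $r<4$.

By symmetry it suffices to study the pivots for the index 1. Let $e_1$ be the first unit vector, and define $f\in R^n$, $\delta>0$ and $E$ by
$$Gf=\delta e_1,\qquad f_1=1,\qquad E=\mu_1\delta .$$
Thus $\delta$ is $\det G$ divided by the minor of $G$ that omits row and column 1.

Sort the numbers $\log|f_j|$, for $f_j\ne0$, and cut the list at every gap longer than $1/n$. This splits the support of $f$ into *levels*. For each level $L$ fix $t_L=|f_j|$ for some $j\in L$, taking $j=1$ in the level $L_1$ that contains 1. For a function $\psi$, let $f[L,\psi]$ be the vector with entries $\mathrm{sgn}(f_j)\,\psi(\log(|f_j|/t_L))$ on $L$ and zero elsewhere.

**Lemma 2.** *Let $K=(Cn/\gamma)^{2n}$ with $C$ large. If $\psi$ is holomorphic with $|\psi|\le1$ on the closed disc of radius 2 about 0, then $Q(f[L,\psi])\le KE\,t_L^{-r}$.*

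*Proof.* As in the proof of the Riesz–Thorin theorem, consider
$$\Phi(\zeta)=\big\langle \mathrm{sgn}(f)|f|^{r(1-\zeta)},\,G\big(\mathrm{sgn}(f)|f|^{r\zeta}\big)\big\rangle ,$$
where zero entries of $f$ stay zero. This function is bounded and holomorphic on the strip $1/p\le\mathrm{Re}\,\zeta\le1/2$, whose width is $\gamma$. By (3), its real part is nonnegative on both edges. At the midpoint, $\Phi(1/r)=E$.

Put $a_j=\log(|f_j|/t_L)$ and $y_\tau=\mathrm{sgn}(f)e^{ra/2+\mathrm ir\tau a}$. Then $\mathrm{Re}\,\Phi(1/2+\mathrm i\tau)=t_L^rQ(y_\tau)$, so Poisson's formula for the strip gives
$$\int_{-\infty}^{\infty}\frac{Q(y_\tau)}{2\gamma\cosh(\pi\tau/\gamma)}\,d\tau\le E\,t_L^{-r}. \tag{4}$$

Let $\eta=\gamma/2$, and let $P$ be a polynomial with maximum modulus $\|P\|$ on the unit disc. Write
$$F(a)=e^{-\eta^2a^2}P(\tanh\eta a)=\int m(\tau)e^{\mathrm ir\tau a}\,d\tau .$$
We have $|\tanh\eta a|\le1$ for $|\mathrm{Im}\,a|\le\pi/(4\eta)$. Shifting the Fourier integral for $m$ to an edge of this strip gives $|m(\tau)|\le (C/\gamma)\|P\|e^{-\pi|\tau|/\gamma}$. The Cauchy–Schwarz inequality and (4) now yield
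$$Q\big(\mathrm{sgn}(f)e^{ra/2}F(a)\big)\le C\|P\|^2E\,t_L^{-r}. \tag{5}$$

It remains to choose $P$. Let $w_j=\tanh\eta a_j$ and $\Pi(w)=\prod_j(w-w_j)$, with $j$ running over the support of $f$. The nodes $w_j$ with $j\in L$ span an interval inside $[-\eta,\eta]$, and all other nodes are at distance at least $\eta/(2n)$ from that interval. Let $\Gamma$ be the contour at distance $\eta/(4n)$ from it.

On and inside $\Gamma$, the variable $a=\eta^{-1}\mathrm{artanh}\,w$ satisfies $|a|\le2$. Hence $g(w)=\psi(a)e^{\eta^2a^2-ra/2}$ is holomorphic and bounded by $C$ there. Hermite's polynomial
$$P(w)=\frac1{2\pi \mathrm i}\oint_\Gamma \frac{g(\zeta)}{\Pi(\zeta)}\,\frac{\Pi(\zeta)-\Pi(w)}{\zeta-w}\,d\zeta$$
equals $g$ at the nodes of $L$ and vanishes at the others. So the vector in (5) is $f[L,\psi]$. Finally, $\|P\|\le Cn2^n(4n/\eta)^n$. ◇

The form $Q$ sees only the symmetric part of $G$. The next lemma uses $p\ne2$ again to control the skew part.

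**Lemma 3.** *Let $z\neq0$ be a complex vector whose entries have modulus 0 or 1.*

*(i) If $\sigma\in\{0,\pm1\}^n$ is nonzero and $\sigma z=0$, then $|\langle\sigma,Gz\rangle|\le(5/\gamma)\,Q(\sigma)^{1-1/r}Q(z)^{1/r}$.*

*(ii) $|\langle z^3,G\bar z\rangle|\le(3/\gamma)\,Q(z)$.*

*Proof.* (i) Scale $\mu$ so that $Q(\sigma)=1$. Put $\rho=Q(z)$, $\alpha=\langle\sigma,Gz\rangle$ and $\beta=\langle z,G\sigma\rangle$. Applying (3) to $\sigma+te^{\mathrm i\omega}z$, for all real $\omega$ and $t>0$, gives
$$|\alpha+\beta|\le2\sqrt\rho,\qquad |t\alpha+t^{p-1}\beta|\le1+t^p\rho .$$
Therefore
$$|1-t^{p-2}|\,|\alpha|\le t^{-1}+t^{p-1}\rho+2t^{p-2}\sqrt\rho .$$
Note that $1-2^{2-p}\ge\gamma$. If $\rho\ge1$, the choice $t=\rho^{-1/p}/2$ gives $\gamma|\alpha|\le5\rho^{1/p}$. If $\rho\le1$, take $t=2\rho^{-1/p}$ and divide by $t^{p-2}$ to get $\gamma|\alpha|\le5\rho^{1/2}$. In both cases the bound is at most $5\rho^{1/r}$.

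(ii) Write $|\cos\omega|^{p-2}\cos\omega=\sum_k c_ke^{\mathrm ik\omega}$. Here $c_{-k}=c_k$, $c_1>0$ and $c_3/c_1=(p-2)/(p+2)\ge\gamma$. Put $x=\mathrm{Re}(e^{\mathrm i\omega}z)$ in (3) with $q=p$. The result is a nonnegative function of $\omega$ with mean $c_1Q(z)$. Its coefficient of $e^{2\mathrm i\omega}$ is
$$\tfrac12\big(c_1\langle z,Gz\rangle+c_3\langle z^3,G\bar z\rangle\big),$$
and the modulus of this coefficient cannot exceed the mean. For $q=2$, the same substitution gives $Q(z)+\mathrm{Re}(e^{2\mathrm i\omega}\langle z,Gz\rangle)\ge0$, so $|\langle z,Gz\rangle|\le Q(z)$. The two bounds prove (ii). ◇

**Lemma 4.** *The vector $\sigma=f[L_1,1]\in\{0,\pm1\}^n$ satisfies $K^{-C}E\le Q(\sigma)\le KE$.*

*Proof.* The upper bound is Lemma 2. Write $Q(\sigma)=\epsilon^2E$ with $\epsilon>0$. We may suppose $\epsilon\le1$. If $f_L$ denotes the restriction of $f$ to $L$, then
$$E=\langle\sigma,Gf\rangle=\sum_L\langle\sigma,Gf_L\rangle .$$
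It suffices to bound each term by $K^C\epsilon E$.

Let $L\ne L_1$. Put $h(a)=e^a/10$ and $z=f[L,\,h+\mathrm i\sqrt{1-h^2}\,]$. Then $z$ has entries of modulus 1 on $L$, and $f_L=10\,t_L\mathrm{Re}\,z$. Lemma 2 gives $Q(z)\le4KEt_L^{-r}$. In Lemma 3(i) the powers of $t_L$ cancel, and the required bound follows because $2(1-1/r)\ge1$.

For $L_1$, put $\alpha=\langle\sigma,Gf_{L_1}\rangle$ and $\beta=\langle f_{L_1},G\sigma\rangle$. Lemma 2 gives $Q(f_{L_1})\le CKE$, so $|\alpha+\beta|\le K^C\epsilon E$ by the Cauchy–Schwarz inequality for $Q$. For real $\tau$ with $|\tau|\le\tau_0=\epsilon/(20n)$, let
$$z_\tau=\sigma\,\frac{1+\mathrm i\tau|f|}{1-\mathrm i\tau|f|}.$$
Lemma 2 gives $Q(z_\tau-\sigma)\le C\tau^2KE$, and hence $Q(z_\tau)\le CK\epsilon^2E$. The function
$$\langle z_\tau^3,G\bar z_\tau\rangle\prod_{j\in L_1}(1+\tau^2f_j^2)^3$$
is a polynomial in $\tau$ of degree at most $6n$. By Lemma 3(ii), it is bounded by $K^C\epsilon^2E$ on $[-\tau_0,\tau_0]$. Its derivative at 0 is $2\mathrm i(3\beta-\alpha)$.

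By Bernstein's inequality, that derivative is at most $6n/\tau_0$ times the maximum modulus on the interval. Thus $|3\beta-\alpha|\le K^C\epsilon E$. Together with the bound on $|\alpha+\beta|$, this bounds $|\alpha|$. ◇

*Proof of Proposition 1.* The quadratic form
$$\mathcal E(x,y)=\tfrac12\langle x,x\rangle+\tfrac12\langle y,y\rangle-\langle y,Bx\rangle$$
is positive definite on $R^{2n}$ and does not depend on $D$. Moreover $Q(\sigma)=\mathcal E(\sigma,D\sigma)$.

We count its values by a variant of a lemma of Goemans (see [13]). Choose $v_1,\dots,v_{2n}\in\{0,\pm1\}^{2n}$ successively, each minimizing $\mathcal E$ outside the span of its predecessors. For a nonzero $v\in\{0,\pm1\}^{2n}$, let $k$ be least such that $v$ is a combination of $v_1,\dots,v_k$. By Cramer's rule the coefficients have modulus at most $(2n)!$. Hence
$$\mathcal E(v_k)\le\mathcal E(v)\le(2n\,(2n)!)^2\,\mathcal E(v_k).$$
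By Lemma 4, as $D$ varies, $\log\delta$ stays in $2n$ intervals of length $O(n\log(n/\gamma))$.

Let $\tilde\delta$ be the value of $\delta$ for $D^{\{1\}}$. The pivot is $\delta/\tilde\delta$. Also $\delta+\tilde\delta=2$, because $\det G$ is affine in $D_{11}$. So the logarithm of the pivot is within $\log2$ of $\log\delta$ or of $-\log\tilde\delta$. Summing over the $n$ indices completes the proof. ◇

**Remark 1.** Condition (2) is not contained in either of the classical conditions $\|B\|_2<1$ and $\rho(|B|)<1$, where $\rho$ is the spectral radius [8]. For $p=4$, the matrix $B=0.55\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ has $\|B\|_4<1$ and $\rho(|B|)=1.1$. Matrices near $\begin{bmatrix}0.8&0\\0.8&0\end{bmatrix}$ have $\|B\|_4<1<\|B\|_2$.

## 3. A Central Path for the $p$-Norm

We return to the original matrix $B$. From now on $p\in(1,\infty)$ is rational, possibly 2, and (2) holds. Write $p-1=k_2/k_1$ in lowest terms. Let $\ell(u)=k_1u$ for $u\ge0$ and $\ell(u)=k_2u$ for $u<0$, and define
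$$\phi(u)=e^{k_1u}(1+e^{-u})^{k_1-k_2}=e^{\ell(u)}(1+e^{-|u|})^{k_1-k_2}. \tag{6}$$
The derivative $\beta$ of $\log\phi$ lies between $k_1$ and $k_2$, and $\phi(u)/\phi(-u)=e^{(k_1+k_2)u}$.

For $u\in R^n$ put $z=\phi(u)$ and $s=\phi(-u)$. For $y=(\xi,\eta)\in R^{2n}$, define
$$H_uy=(I-B)(z\xi)-(I+B)(s\eta),\qquad \Psi(u)=H_u\mathbf 1 .$$
We call $(\xi_j,\eta_j)$ the $j$-th *pair* of $y$. The local norm of $g\in R^n$ is $\|g\|_u=\min\{\|y\|:H_uy=g\}$.

The equation $H_uy=0$ says that $z\xi-s\eta=B(z\xi+s\eta)$. By (2) it implies
$$\sum_j\chi_j\ge0,\qquad\text{where }\ \chi_j=|z_j\xi_j+s_j\eta_j|^p-|z_j\xi_j-s_j\eta_j|^p . \tag{7}$$
The term $\chi_j$ has the sign of $\xi_j\eta_j$. Let $\theta=\min(1,p-1)$, and let $m_j\le M_j$ be the two numbers $|\xi_j|,|\eta_j|$. Then
$$m_j^{p-\theta}M_j^{\theta}/C\le|\chi_j|\le C\,m_j^{\theta}M_j^{p-\theta}. \tag{8}$$
Indeed, for $a,b\ge0$ the difference $(a+b)^p-|a-b|^p$ is comparable to $\min(a,b)\max(a,b)^{p-1}$. By (6), this last expression is comparable to 1 at $(z_j,s_j)$. Multiplying one argument by $t\ge1$ multiplies it by a factor between $t^\theta$ and $t^{p-\theta}$.

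**Lemma 5.** *(i) The Jacobian $J(u)$ of $\Psi$ is invertible, and $\|J(u)^{-1}g\|\le Cn\|g\|_u$.*

*(ii) Let $H_uy=0$ and $R\ge2$. Suppose that each pair of $y$ either has both entries in $[-R,R]$, or has one entry in $[1/4,2]$ and the other at most 2. Then $\|y\|\le(CnR^p)^{1/\theta}$.*

*Proof.* (i) Suppose $J(u)h=H_uy$ with $\|y\|\le1$. Then $(\beta(u)h,-\beta(-u)h)-y$ lies in the kernel of $H_u$. By (8), its terms satisfy $\chi_j\le-|h_j|^p/C$ if $|h_j|\ge2$, and $\chi_j\le C$ otherwise. So (7) gives $\|h\|\le Cn$, and both claims follow by homogeneity.

(ii) Every $\chi_j$ is at most $CR^p$. A pair with $M_j>R$ has $\chi_j\le-M_j^\theta/C$. Now apply (7). ◇

Since $\min(z_j,s_j)\le\phi(0)$, we have $\|\Psi(u)\|_p\ge(1-\|B\|_p)\|z+s\|_p-Cn$. Thus $\Psi$ is a proper local diffeomorphism of $R^n$, and therefore a bijection. The *path* $u(\tau)$ is defined by
$$\Psi(u(\tau))=\lambda c,\qquad\lambda=e^\tau,\quad\tau\in R. \tag{9}$$
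By Lemma 5(i), $\|du/d\tau\|\le Cn$.

Let $x^*$ solve (1), and let $z^*$ and $s^*$ be its positive and negative parts. At a point of the path put $\rho=(\lambda z^*/z,\ \lambda s^*/s)$. Then $H_u(\mathbf 1-\rho)=0$, and every pair of $\rho$ contains a zero. Lemma 5(ii) gives $\|\rho\|\le n^C$. We call $j$ *active* if the $j$-th pair of $\rho$ has an entry of at least $1/2$.

The *weight* of a signature $D$ is the positive number
$$\Omega(D)=\det(I-BD)\prod_{D_{jj}=1}z_j\prod_{D_{jj}=-1}s_j .$$

**Lemma 6.** *Let $i$ be inactive at a point of the path.*

*(i) There is $y=(\xi,\eta)$ with $H_uy=0$, $\|y\|\le n^C$ and $\xi_i,\eta_i\ge n^{-C}$, such that $\min(\xi_j,\eta_j)=0$ for all inactive $j\ne i$.*

*(ii) There are a signature $D$ and a set $S$, equal to $\{i\}$ or to $\{i,j\}$ with $j$ active, such that $n^{-Cn}\le\Omega(D^S)/\Omega(D)\le1$.*

*Proof.* (i) We impose three kinds of conditions:

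- $\xi_i+\eta_i=1$;
- $\xi_j+\eta_j=0$ for active $j$;
- $\min(\xi_j,\eta_j)=0$ for the remaining $j$.

Put $x=z\xi-s\eta$ and $d=z\xi+s\eta$. Each condition expresses $d_j$ as a 1-Lipschitz function of $x_j$. That function is either affine with slope $(z_j-s_j)/(z_j+s_j)$, or equal to $|x_j|$. By the contraction principle, $x=Bd$ has a solution, so $H_uy=0$ can be met.

For inactive $j\neq i$, fix $D_{jj}=1$ if $\eta_j=0$, and $D_{jj}=-1$ otherwise. Let $\Omega_\pm$ be the total weight of the signatures that extend this choice and have $D_{ii}=\pm1$. In the equation $H_uy=0$, each pair other than the $i$-th contributes a multiple of a single vector. These $n-1$ vectors and the contribution of pair $i$ are linearly dependent. Expanding their determinant multilinearly gives
$$\xi_i\Omega_+=\eta_i\Omega_- . \tag{10}$$
Hence $\epsilon=\min(\xi_i,\eta_i)$ lies in $(0,1/2]$.

By (7) and (8), $|\xi_j|\le C\epsilon^{\theta/p}$ for active $j$. Take $t=\epsilon^{-\theta/p}/4$, so that $t\epsilon\le1/4$. Then $\mathbf 1-\rho-ty$ satisfies the hypothesis of Lemma 5(ii) with $R=n^C$. Consequently $t\|y\|\le n^C$. Since $t\ge1/4$ and $\|y\|\ge1/2$, this gives both $\|y\|\le n^C$ and $\epsilon\ge n^{-C}$.

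(ii) Among the signatures just considered, let $D$ have the greatest weight. On the kernel of $H_u$, express the entries selected by $D$ (that is, $\xi_j$ if $D_{jj}=1$ and $\eta_j$ otherwise) as a matrix $M$ times the remaining entries. By Cramer's rule, the principal minor of $M$ on a set $S$ is $\Omega(D^S)/\Omega(D)$.

By Lemma 1, $\sum_jW_{jj}z_js_j\xi_j\eta_j\ge0$ on the kernel. After a diagonal similarity we may therefore assume that $M+M'$ is positive semidefinite. For $j\neq m$ this gives
$$M_{jm}^2\le(M_{jm}+M_{mj})^2-2M_{jm}M_{mj}\le2M_{jj}M_{mm}+2\det M_{\{j,m\}} .$$

Restrict $M$ to $i$ and the active indices. All principal minors are then at most 1, so all entries have modulus at most 2. Let $\kappa$ be the largest principal minor of order 1 or 2 that contains $i$. The entries of row $i$ have modulus at most $2\sqrt\kappa$. So every principal minor containing $i$ is at most $n!\,2^n\sqrt\kappa$. By (10) and part (i), one of these minors is at least $2^{-n}n^{-C}$. Hence $\kappa\ge n^{-Cn}$. ◇

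**Proposition 2. Few Straight Parts** *Let $p\in(1,\infty)$ be rational and let (2) hold. There is $\Lambda\ge1$, bounded by a polynomial in $n$ and $N(A)$, with the following property. For every $c$, the real line splits into at most $\Lambda$ intervals, on each of which*
$$\|u(\tau)-u^0-a^*\tau\|\le\Lambda$$
*for some $u^0\in R^n$ and some $a^*\in\{0,\pm1/k_1,\pm1/k_2\}^n$. If $a_i^*\ne0$, then $u_i$ does not vanish on that interval.*

*Proof.* If $j$ is active, then $\log\phi(\pm u_j)=\tau+\log|x_j^*|+O(\log n)$, where the sign is that of $x_j^*$. So $u_j$ is within $O(\log n)$ of one of the four functions
$$\pm(\tau+\log|x_j^*|)/k_1,\qquad \pm(\tau+\log|x_j^*|)/k_2. \tag{11}$$

If $i$ is inactive, we use Lemma 6(ii). The ratio $\Omega(D^S)/\Omega(D)$ is a product of one or two pivots with $\prod_{j\in S}e^{-(k_1+k_2)D_{jj}u_j}$. It follows that, for every $\tau$, each coordinate of $u(\tau)$ is within $O(n\log n)$ of one of the affine functions
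$$\frac{m_1+m_2}{k_1+k_2}+g(\tau).$$
Here $g$ is zero or one of the functions (11), and each of $m_1,m_2$ is zero or $\pm\lfloor\log\pi\rfloor$ for a pivot $\pi$. These functions form a fixed family of at most $(4n+1)(2N(A)+1)^2$ lines.

Thicken each line vertically by the error bound. Parallel strips merge into disjoint closed bands of polynomial width. Two bands of different slopes meet only over a $\tau$-interval of polynomial length. On these intervals take $a^*=0$, which is allowed because $\|du/d\tau\|\le Cn$.

Over each remaining interval the bands are pairwise disjoint. By continuity, the graph of $u_i$ stays in a single band there, and we let $a_i^*$ be its slope. The last claim holds because the zero function belongs to the family. ◇

## 4. Solution of the AVE

The *error* of a point $(u,\tau)$ is $\|\lambda c-\Psi(u)\|_u$. We describe three kinds of steps, first with exact exponentials. The proof of Proposition 3 shows how to carry them out by arithmetic operations.

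**Newton steps and short steps.** Let $h=J(u)^{-1}(\lambda c-\Psi(u))$. A Newton step replaces $e^u$ by $e^u(\mathbf 1+h)$. This multiplies $\phi(\pm u_j)$ by $1\pm\beta(\pm u_j)h_j+O(h_j^2)$. By Lemma 5(i), a small error $\epsilon$ therefore becomes at most $Cn^2\epsilon^2$.

Fix $\epsilon_0=1/(Cn^2)$ with $C$ large. From a point of error $\epsilon\le\epsilon_0$, each Newton step at least halves the error. Summing the steps shows that such a point satisfies $\|u-u(\tau)\|\le Cn\epsilon$.

A short step multiplies $\lambda$ by $1\pm\epsilon_0/4$. It takes an error of at most $\epsilon_0/4$ to one of at most $\epsilon_0$.

**Tableaux.** Let $\mathcal A=[\,I-B,\ -(I+B),\ -c\,]$, $v=(z,s,\lambda)$ and $V=\mathrm{diag}(v)$. We name the columns after the entries of $v$. A *basis* $\mathcal B$ consists of $n$ independent columns among the first $2n$. Its tableau is $T=(\mathcal AV)_{\mathcal B}^{-1}\mathcal AV$, with rows indexed by $\mathcal B$. Thus
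$$T_{jm}=T^0_{jm}v_m/v_j,$$
where $T^0=\mathcal A_{\mathcal B}^{-1}\mathcal A$ depends only on the data and the basis.

We choose $\mathcal B$ by Gauss–Jordan elimination on $\mathcal AV$, pivoting in each row on an entry of largest modulus among the first $2n$. Each pivot at most doubles the largest such entry in the earlier rows. Hence $|T_{jm}|\le2^n$ for $m\le2n$, and $\|T\mathbf 1\|$ is at most $2n2^n$ times the error. In particular the last column is also bounded by $2^{O(n)}$.

Join columns $j$ and $m$ whenever $|T_{jm}|\ge\vartheta$, and call the connected components *classes*.

**Lemma 7.** *Let $\vartheta=n^{-C}$ with $C$ large, and let the error be at most $\epsilon_0$. Then every index $i$ is of at least one of the following types:*

*(a) $z_i$ or $s_i$ is in the class of $\lambda$;*

*(b) $z_i$ and $s_i$ are in the same class;*

*(c) $z_i$ is in the class of $z_j$ or $s_j$ for some $j$ of type (a).*

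*Proof.* Pass to the nearby point of the path, keeping the basis and the classes. Entries of $T$ between different classes are then at most $2\vartheta$ in modulus.

Let $Ty=0$ with $\|y\|\le n^C$, and let $X$ be a class not containing $\lambda$. Set the entries of $y$ outside $X$ to zero. A correction of the basic entries, of size at most $6n\vartheta\|y\|$, then gives a vector $y^X$ in the kernel of $H_u$. We choose $t$ to be a large power of $n$, and then $\vartheta$ so small that $t$ times this correction is at most $1/4$.

Let $i$ be active, and suppose that its column with $\rho\ge1/2$ lies in such a class $X$. Take $y=(\rho,1)$. The vector $\mathbf 1-\rho-ty^X$ satisfies the hypothesis of Lemma 5(ii) with $R=2$, yet it has an entry of at most $5/4-t/2$. This is impossible for large $t$. So active indices are of type (a).

Now let $i$ be inactive and of none of the three types. The class $X$ of $z_i$ then contains neither $\lambda$, nor $s_i$, nor a column of an active index. Take $y$ from Lemma 6(i), with a zero appended. Its restriction to $X$ is nonnegative, vanishes on active pairs, and has a zero in every pair. So Lemma 5(ii) applies to $\mathbf 1-\rho-ty^X$, with $R=n^C$ independent of $t$. But this vector has an entry of at most $5/4-tn^{-C}$, again a contradiction. ◇

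**Long steps.** If two columns are in one class, the ratio of their entries in $v$ is $e^{O(n^2)}$ times a product of at most $2n$ numbers $|T^0_{jm}|^{\pm1}$. Also $\log v=(\ell(u),\ell(-u),\tau)+O(1)$, and the main term is linear in $(u,\tau)$ once the signs of $u$ are frozen.

Lemma 7 therefore gives one linear relation for each $u_i$. Solving first for types (a) and (b), and then for type (c), we obtain
$$e^{u_i}=\omega_i\,Y_i^{1/\nu}\lambda^{a_i},\qquad |\log\omega_i|\le Cn^2 . \tag{12}$$
Here $\nu=k_1^2k_2^2(k_1+k_2)$, each $\nu a_i$ is an integer of modulus at most $C$, and $Y_i$ is a product of $O(n)$ numbers $|T^0_{jm}|^{\pm1}$.

Let $w\in R^{2n+1}$ be the rate of change of $(\ell(u),\ell(-u),\tau)$ in the direction $(a,1)$, with the signs frozen. Put $\epsilon_1=\epsilon_0/(Cn2^n)$. We call $t\in R$ *admissible* if
$$\begin{aligned}|T_{jm}|\,e^{(w_m-w_j)t}&\le\epsilon_1&&\text{whenever }w_m\ne w_j,\\ \mathrm{sgn}(u_i)\,(u_i+a_it)&\ge\log(1/\epsilon_1)&&\text{whenever }a_i\ne0 .\end{aligned} \tag{13}$$
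The admissible values form an interval. A long step moves to $(u+at,\tau+t)$.

Suppose that the error is at most $\epsilon_1$, and that both $0$ and $t$ are admissible. By (6), the new $v$ equals $ve^{wt}$ up to factors $1+O(\epsilon_1)$ in its first $2n$ entries. The tableau for $ve^{wt}$ differs from $T$ by at most $2\epsilon_1$ in each entry. So the new error is at most $C(\|T\mathbf 1\|+n\epsilon_1)\le\epsilon_0/4$.

**The algorithm.** A *phase* starts from a point of error at most $\epsilon_0$ and moves $\tau$ in one fixed direction. It repeats the following iteration.

1. Take $O(n)$ Newton steps, to bring the error below $\epsilon_1$.
2. Compute $T$, $a$ and $w$. If $0$ is admissible, take the longest admissible step in the given direction. If there is no longest one, end the phase.
3. Take a short step.

Phase I uses $\Psi(0)$ in place of $c$, starts at $u=0$, $\tau=0$, and decreases $\tau$. Phase II uses the true $c$ and increases $\tau$. It starts from the final $u$ of Phase I, with $\lambda>0$ so small that $\lambda\|(I-B)^{-1}c\|\le\frac12\epsilon_0\min_jz_j$. When it ends, put $D_{ii}=1$ if $a_i\ge0$ and $D_{ii}=-1$ otherwise, and return $(A-D)^{-1}b$.

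**Proposition 3. Exact Solution of the AVE** *Fix a rational $p\in(1,\infty)$ and let (2) hold. The algorithm returns the solution of (1). It can be carried out with a number of arithmetic operations and comparisons polynomial in $n$ and $N(A)$. For rational data, all numbers computed have size polynomial in the input size.*

*Proof. Number of iterations.* Take an interval from Proposition 2. On it, $\log v(\tau)$ is within $O(\Lambda)$ of an affine function $\log\bar v(\tau)$. The slope $w^*$ of this function has entries in $\{0,\pm1,\pm k_1/k_2,\pm k_2/k_1\}$.

Call $|\det(\mathcal A\,\mathrm{diag}\,\bar v(\tau))_{\mathcal B}|$ the *volume* of $\mathcal B$. Its logarithm is affine in $\tau$ with slope $\sum_{j\in\mathcal B}w_j^*$, and there are only $O(n)$ possible slopes. So the interval splits into $O(n)$ *stretches*, on each of which a single basis $\mathcal B^*$ has the largest volume.

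Put $\Lambda_1=n^2\Lambda$. The *core* of a stretch consists of its points at distance at least $C_0k_1k_2\Lambda_1$ from its finite ends, where $C_0$ is a large constant. The implied constants below do not depend on $C_0$.

Suppose that a basis has at least $e^{-O(\Lambda_1)}$ times the largest volume throughout the stretch. Then its tableau for $\bar v$ has entries of modulus at most $e^{O(\Lambda_1)}$ throughout. This follows from Cramer's rule for the first $2n$ columns, and from $\mathcal Av(\tau)=0$ for the last. Each entry is a constant times $e^{(w_m^*-w_j^*)\tau}$. Hence, on the core,
$$\text{entries with }w_m^*\ne w_j^*\text{ have modulus at most }e^{O(\Lambda_1)-C_0\Lambda_1}. \tag{14}$$
This applies in particular to $\mathcal B^*$.

Now let an iteration take place in the core, and let $\mathcal B$ be the basis it chooses. Since $|T_{jm}|\le2^n$ for $m\le2n$, the volume ratio of $\mathcal B$ to $\mathcal B^*$ is at least $e^{-O(\Lambda_1)}$ at that point. The ratio is the modulus of a minor of the tableau of $\mathcal B^*$. If the two bases had different slopes, every term of that minor would contain an entry covered by (14), and the minor would be too small. So the ratio is constant, and (14) applies to $\mathcal B$ as well.

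It follows that $w^*$ is constant on classes. Also, if $a_i^*\ne0$, then $u_i$ has one sign and $|u_i|\ge C_0\Lambda_1-O(\Lambda_1)$ on the core. Thus $a^*$ satisfies the relations that determine $a$, so $a=a^*$ and $w=w^*$. By (14), every $t$ with $\tau+t$ in the core is admissible.

The iteration therefore passes the end of the core, or ends the phase. It must end the phase if the core is unbounded in the direction of travel. The points outside the cores have polynomial total length, and every short step moves $\tau$ by at least $\epsilon_0/5$. Hence each phase ends after a number of iterations polynomial in $n$ and $N(A)$.

*Correctness.* When a phase ends, $u(\tau+t)=u+at+O(1)$ for all $t$ in the direction of travel. In Phase I the path converges to $\Psi^{-1}(0)$, so $a=0$. Letting $t\to-\infty$ gives $\|\Psi(u)\|_u\le\epsilon_0/4$. Phase II therefore starts with error at most $\epsilon_0$.

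On the path of Phase II, the vector $x=z-s$ satisfies $x-B|x|=\lambda c+2B\min(z,s)$. By (2), $x-\lambda x^*$ stays bounded as $\lambda\to\infty$. If $x_i^*\ne0$, then $u_i(\tau)$ tends to infinity with the sign of $x_i^*$, so $a_i$ has that sign. Hence $Dx^*=|x^*|$ and $(A-D)x^*=b$.

*Arithmetic.* The numbers $\nu a_i$ and $\nu(w_m-w_j)$ are integers of modulus at most $C$. Let $\nu_1$ be a positive common multiple of their possible nonzero values. We store $\lambda$ through its $\nu_1$-th power, and $e^{u_i}$ through its $(\nu\nu_1)$-th power.

Numbers stored in this way can be multiplied, divided and compared exactly. Bisection approximates any of them that is at most $2^{O(n^2)}$ by a dyadic rational, to absolute accuracy $2^{-O(n^2)}$, in $O(n^2)$ operations. We use this in three places.

1. We replace the bounded factor $(1+e^{-|u_i|})^{k_1-k_2}$ in (6) by a dyadic rational, to accuracy $2^{-Cn}$. The entries of $v$ and $T$ then become stored numbers, up to sign. The choice of basis, the classes and the endpoints in (13) need only comparisons of stored numbers and Gaussian elimination on $\mathcal A$.
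2. We multiply the Newton system by $(\mathcal AV)_{\mathcal B}^{-1}$. Its entries are then formed from $T$ and $\beta(\pm u)$, and are at most $2^{O(n)}$. Its inverse has norm at most $Cn$ by Lemma 5(i). So we may round its entries, and the step $h$, to accuracy $2^{-Cn}$.
3. In every iteration, before the long step, we round $\omega_i$ in (12) to a dyadic rational with relative accuracy $2^{-Cn}$. We then redefine $e^{u_i}$ by (12).

For large $C$, these roundings add a negligible fraction of $\epsilon_1$ to the error and alter the thresholds by factors close to 1. The analysis above is unaffected.

A long step changes only $\lambda$ in (12). The new value makes one inequality of (13) tight. Its $\nu_1$-th power is therefore a product of boundedly many bounded integer powers of $\epsilon_1$, the rounded numbers, the $Y_i$ and an entry of $|T^0|$. This expression does not involve the old $\lambda$. A short step multiplies $\lambda$ by a fixed rational. The initial $\lambda$ of Phase II is computed from the lower bound $z_j\ge\min(1,e^{\nu\nu_1u_j})^{k_2}/C$. So no root is ever extracted exactly.

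For rational data, Gaussian elimination produces numbers of polynomial size [6]. Also $N(A)$, and hence the number of iterations, is polynomial in the input size. The preceding paragraph then shows that all stored numbers have polynomial size. ◇

Propositions 1 and 3 together give the main result.

**Corollary 1. Strongly Polynomial Solvability** *For every fixed rational $p\in(1,\infty)$ with $p\ne2$, AVEs (1) with $\|A^{-1}\|_p<1$ can be solved in strongly polynomial time.*

## 5. The Euclidean Exception

We finish by showing that the restriction $p\neq2$ is needed both in Proposition 1 and for the efficiency of our method.

**Example 1.** We use the following result of Allamigeon, Benchimol, Gaubert and Joswig [1]. For every $r$ there is a family of strictly feasible primal-dual linear programs, with $O(r)$ nonnegative variables and inequalities, depending on a parameter $t$. Consider the base-$t$ logarithm of the central path as a function of the base-$t$ logarithm of the barrier parameter. As $t\to\infty$, it converges to a piecewise affine curve with $2^{\Omega(r)}$ pieces.

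The optimality conditions form an LCP with a skew-symmetric matrix $M_0$ of order $n=O(r)$ and a vector $q$. Put $M=M_0+\epsilon I$ with $0<\epsilon<1$. Following the reduction in [10], let
$$A=(M-I)^{-1}(M+I),\qquad b=2(M-I)^{-1}q .$$
Since $M$ is positive definite, $\|A^{-1}\|_2<1$.

For $p=2$ we have $\phi(u)=e^u$, and (9) reads $z=Ms+\lambda q$, $zs=\mathbf 1$. So $(z,s)/\lambda$ is the central point of the perturbed LCP with barrier parameter $\lambda^{-2}$. By the implicit function theorem, as $\epsilon\to0$ it converges to the central point of the linear program, uniformly on bounded ranges of $\tau$.

Given any $\Lambda$, take $t$ large and then $\epsilon$ small. Every piecewise affine function within distance $\Lambda$ of $u(\tau)$ then has $2^{\Omega(n)}$ pieces. Since $N(A)\le n2^n$, the $\Lambda$ of Proposition 2 can be bounded in advance in terms of $n$. That proposition therefore forces $N(A)\ge2^{\Omega(n)}$.

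The steps of Phase II, together with a constant initial piece, approximate the whole path within $O(1)$. So the algorithm takes $2^{\Omega(n)}$ iterations on this example. The example says nothing about other algorithms for $p=2$.

## 6. Conclusion and Outlook

The condition $\|A^{-1}\|_p<1$ gives unique solvability for every $p$ by the same argument, but the exponent 2 is structurally different from the others. For fixed rational $p\in(1,\infty)$ other than 2, the pivots take polynomially many orders of magnitude, the central path has polynomially many straight parts, and path following is strongly polynomial. All three statements fail for $p=2$.

Our algorithm must be given $p$, and we have not tried to optimize the degree of its running time. It would be useful to have a path-following method that needs no knowledge of $p$, and to treat the boundary case $\|A^{-1}\|_p=1$. Our results do not settle the complexity of general uniquely solvable AVEs.

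## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM Journal on Applied Algebra and Geometry*, 2:140–178, 2018.
2. X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810.
3. T. Ando. Contractive projections in $L_p$ spaces. *Pacific Journal of Mathematics*, 17:391–405, 1966.
4. C. Daskalakis, G. Farina and B. H. Zhang. Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863.
5. M. E.-Nagy and L. A. Végh. Handicap reduction for linear complementarity problems. arXiv:2605.10701.
6. J. Edmonds. Systems of distinct representatives and linear algebra. *Journal of Research of the National Bureau of Standards*, 71B:241–245, 1967.
7. C. Fan and J. Kim. Polynomial-time fixed-point computation in every fixed $\ell_p$ norm. arXiv:2612.20066.
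8. M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi and P. M. Pardalos. An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319.
9. W. B. Johnson and L. Jones. Every $L_p$ operator is an $L_2$ operator. *Proceedings of the American Mathematical Society*, 72:309–312, 1978.
10. O. L. Mangasarian and R. R. Meyer. Absolute value equations. *Linear Algebra and its Applications*, 419:359–367, 2006.
11. M. Martín, J. Merí and M. Popov. On the numerical index of real $L_p(\mu)$-spaces. *Israel Journal of Mathematics*, 184:183–192, 2011.
12. OpenAI. Strongly polynomial linear programming. Preprint, November 2026.
13. T. Radzik. Fractional combinatorial optimization. In *Handbook of Combinatorial Optimization*, volume 1. Kluwer, 1998.
14. S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.
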